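\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem*{msm}{Assumption $\Lambda$}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\textup{T}}
\newcommand{\Ctl}{\textup{C}}
\newcommand{\ATE}{\textup{ATE}}
\newcommand{\ATT}{\textup{ATT}}
\newcommand{\pto}{\xrightarrow{p}}

\title{\Large\textbf{A Short Proof That Quantile Balancing Is Sharp and Robust}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile balancing is a sensitivity analysis for inverse propensity weighting due to Dorn and Guo. Their main theorem says that it recovers the partially identified set when the outcome quantiles are estimated consistently, and is asymptotically conservative otherwise. This paper gives a short, self-contained proof of that theorem and of the identification results behind it. The key step shows that independent mean-zero weights can be made to balance any fixed vectors exactly by changing a vanishing fraction of the weights. It uses only maximum-volume bases and Hoeffding's inequality, and it handles linear and cross-fitted quantile estimates together. The density, variance and separation conditions of the original theorem turn out to be unnecessary.
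\end{abstract}

\noindent{\it Keywords:} marginal sensitivity model, partial identification, exact balance, barycentric spanner

\section{Introduction}

Inverse propensity weighting (IPW) corrects for differences between treated and control units only to the extent that those differences were recorded. The marginal sensitivity model of Tan \cite{tan06} allows for unrecorded differences, but caps their effect on the odds of treatment. Zhao, Small and Bhattacharya \cite{zsb} turned this cap into a range of IPW estimates. Dorn and Guo \cite{dg} (hereafter DG) narrowed the range by requiring the weights to balance an estimated conditional quantile of the outcome.

To justify their method, one must answer two questions.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item \emph{Partial identification}. Which treatment effects can be reconciled with the model and the law of the observed data?
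\item \emph{Sharpness and robustness}. Does the estimated range converge to this set, and does it err only on the wide side when the quantile estimates are wrong?
\end{enumerate}
DG settle the first question in their Theorems 1 and 2, and the second in their main result, Theorem 3.

The difficult part is to show that the range is not too narrow, and DG do this twice. For linear quantile estimates, they use the Dantzig--Wald lemma \cite{dw} to pass to a weighted quantile regression, and then invoke the consistency theory of convex M-estimators. For cross-fitted estimates, they perturb the worst-case weights until balance holds. That takes a recursive removal of outliers, a three-parameter correction and a case analysis. It also requires their Condition N, which bounds the fitted quantiles and keeps distinct fitted values apart.

We know of no other proof that covers the cross-fitted case. Dorn, Guo and Kallus \cite{dgk}, Tan \cite{tan22} and Dorn and Yap \cite{dy} show by short arguments that inserting a wrong quantile into a closed-form expression for the bound is conservative. This does not settle the matter, because the quantile balancing range lies \emph{inside} the corresponding plug-in range. Tan \cite{tan22} and Ishikawa and He \cite{ih} also study balancing on a prespecified list of functions, working through the dual problem.

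Our main contribution is to replace both of DG's arguments by one elementary lemma, Lemma \ref{lem:repair}. We keep their plan of perturbing the worst-case weights one fold at a time. However, where they discard the observations that are hardest to balance, we use those observations to cancel the imbalance of all the others. The resulting proof has three advantages.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The same argument serves for linear and cross-fitted quantile estimates.
\item Its only probabilistic tools are the law of large numbers and the inequalities of Markov and Hoeffding. It uses no strong duality, M-estimation or uniform laws of large numbers.
\item It needs neither Condition N, nor an outcome density, nor any second moment. In particular, the theorem extends to discrete outcomes with no change to the method.
\end{enumerate}

So that nothing is imported from DG, we also prove the identification results, using a condensed version of their construction. We do not revisit their bootstrap theorem or their extension to augmented IPW.

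\subsection{Setting and background}

The data are $n$ independent draws $(X_i,Y_i,Z_i)$ from a law $P$, with covariates $X\in\R^d$, treatment $Z\in\{0,1\}$ and real outcome $Y=ZY(1)+(1-Z)Y(0)$. We write $\E_n$ for a sample average and $e(x)=P(Z=1\mid X=x)$ for the nominal propensity score. We always assume $0<e(X)<1$ and $\E|Y|<\infty$. The estimands are
\[
\psi_\T=\E[Y(1)],\quad \psi_\Ctl=\E[Y(0)],\quad \psi_\ATE=\psi_\T-\psi_\Ctl,\quad
\psi_\ATT=\E[Y(1)-Y(0)\mid Z=1]=\frac{\E[Y]-\psi_\Ctl}{P(Z=1)}.
\]

Let $Q_t(x,z)$ be the $t$-th quantile of $Y$ given $X=x$, $Z=z$. Any jointly measurable version will do. We use only that $Q_t(x,z)$ is nondecreasing in $t$, and that $Q_V(x,z)$ has the conditional law of $Y$ when $V$ is uniform on $(0,1)$.

\section{The marginal sensitivity model}

Fix $\Lambda\ge1$ and put $\tau=\Lambda/(\Lambda+1)$.

\begin{msm}
\textup{\textbf{(Marginal sensitivity model)}}\\
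For some unobserved random vector $U$, the pair $(Y(0),Y(1))$ is independent of $Z$ given $(X,U)$. Moreover, the odds of $e_0=\Pr(Z=1\mid X,U)$ are almost surely within a factor $\Lambda$ of the odds of $e(X)$.
\end{msm}

Call a law for $(X,Y(0),Y(1),Z,U)$ \emph{compatible} if it satisfies this assumption and gives $(X,Y,Z)$ the law $P$. The \emph{partially identified set} of an estimand consists of its values over all compatible laws.

The odds bound becomes linear after a change of variable. Let $\mathcal E_\infty(\Lambda)$ be the set of random variables $\bar E$ whose odds are within a factor $\Lambda$ of those of $e(X)$. Membership means that $\frac{1-\bar E}{\bar E}=(1+\xi)\frac{1-e(X)}{e(X)}$ for some $\xi$ with values in
\[
J=[\Lambda^{-1}-1,\ \Lambda-1].
\]
In that case
\begin{equation}\label{eq:xi}
\frac{Z}{\bar E}=\frac{Z}{e(X)}+W\xi,\qquad\text{where } W=Z\,\frac{1-e(X)}{e(X)}.
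\end{equation}
The counterpart of $W$ for controls is $W_\Ctl=(1-Z)e(X)/(1-e(X))$.

Every compatible law has $\E|Y(1)|=\E[|Y|Z/e_0]$ and $\Lambda^{-1}\le e(X)/e_0\le\Lambda$. Hence $\psi_\T$ exists as a real number exactly when $\E[|Y|Z/e(X)]<\infty$, and similarly for $\psi_\Ctl$. Whenever we discuss an estimand, we take it that the means defining it exist. This is automatic under Condition \ref{cond:ipw} below.

\section{Partial identification results}

Let $\mu_\T=\E[YZ/e(X)]$ and $\mu_\Ctl=\E[Y(1-Z)/(1-e(X))]$ be the quantities that IPW estimates. Let $\rho(r)=\max_{s\in J}sr$, which is a multiple of the quantile regression check function, and set
\[
\Delta_\T^+=\E[W\rho(Y-Q_\tau(X,1))],\qquad \Delta_\T^-=\E[W\rho(Q_{1-\tau}(X,1)-Y)].
\]
Define $\Delta_\Ctl^\pm$ in the same way from $W_\Ctl$ and $Q_t(X,0)$. The next result contains DG's Theorems 1 and 2 and their corollary for $\psi_\Ctl$ and $\psi_\ATT$. The check-function form of the endpoints is due to Tan \cite{tan22}, following \cite{dgk}.

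\begin{theorem}\label{thm:id}
\textup{\textbf{(Optimal bounds)}}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The partially identified set of each estimand is the closed interval $[\psi^-,\psi^+]$ given by
\[
\psi_\T^\pm=\mu_\T\pm\Delta_\T^\pm,\quad
\psi_\Ctl^\pm=\mu_\Ctl\pm\Delta_\Ctl^\pm,\quad
\psi_\ATE^\pm=\psi_\T^\pm-\psi_\Ctl^\mp,\quad
\psi_\ATT^\pm=\frac{\E[Y]-\psi_\Ctl^\mp}{P(Z=1)}.
\]
\item The endpoint $\psi_\T^+$ is the maximum of $\E[YZ/\bar E]$ over $\bar E\in\mathcal E_\infty(\Lambda)$ subject to
\[
\E[Q_\tau(X,1)Z/\bar E]=\E[Q_\tau(X,1)].
\]
For $\psi_\T^-$, minimize and use $Q_{1-\tau}$. For $\psi_\Ctl^\pm$, replace $Z/\bar E$ by $(1-Z)/(1-\bar E)$ and $Q_t(X,1)$ by $Q_t(X,0)$.
\end{enumerate}
\end{theorem}

The delicate point is that a single law must attain both $\psi_\T^+$ and $\psi_\Ctl^-$. We take the confounder to be a rank $U\in(0,1)$ and make both potential outcomes nondecreasing functions of it. Conditional independence is then automatic, and ties in the outcome need no attention. The indicator of $U>\tau$ plays the part of DG's binary confounder. For attainability results covering many more estimands and models, see Masten, Poirier and Ren \cite{mpr}.

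\section{Sensitivity analysis}

We now recall DG's estimator, state the main theorem, and explain the lemma on which its proof rests.

\subsection{The quantile balancing bounds}

Let $\hat e$ and $\hat Q_t$ estimate $e$ and $Q_t$, and let $\hat W,\hat W_\Ctl$ be $W,W_\Ctl$ with $\hat e$ in place of $e$. Let $\mathcal E_n(\Lambda)$ consist of the vectors $\bar e$ such that the odds of each $\bar e_i$ are within a factor $\Lambda$ of those of $\hat e(X_i)$. With $g=(1,\hat Q_\tau(X,1))$, the upper bound for $\psi_\T$ is
\begin{equation}\label{eq:qb}
\hat\psi_\T^+=\max_{\bar e\in\mathcal E_n(\Lambda)}\frac{\E_n[YZ/\bar e]}{\E_n[Z/\bar e]}
\quad\text{subject to}\quad \E_n[gZ/\bar e]=\E_n[gZ/\hat e(X)].
\end{equation}
Minimizing, with $\hat Q_{1-\tau}$ in place of $\hat Q_\tau$, gives $\hat\psi_\T^-$. Swapping the treatment labels gives $\hat\psi_\Ctl^\pm$, and $\hat\psi_\ATE^\pm=\hat\psi_\T^\pm-\hat\psi_\Ctl^\mp$. Finally, with $\bar w=(1-Z)\bar e/(1-\bar e)$ and $g'=(1,\hat Q_{1-\tau}(X,0))$,
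\begin{equation}\label{eq:att}
\hat\psi_\ATT^+=\max_{\bar e\in\mathcal E_n(\Lambda)}\left\{\frac{\E_n[YZ]}{\E_n[Z]}-\frac{\E_n[\bar wY]}{\E_n[\bar w]}\right\}
\quad\text{subject to}\quad \E_n[g'\bar w]=\E_n[g'\hat W_\Ctl].
\end{equation}
Minimizing, with $\hat Q_\tau$ in place of $\hat Q_{1-\tau}$, gives $\hat\psi_\ATT^-$.

\subsection{Theoretical properties}

The two conditions below are weaker than DG's Conditions 1 and 3. Their Conditions 2 and N have no counterpart here.

\begin{condition}\label{cond:ipw}
\textup{\textbf{(IPW assumptions)}}\\
For some $\varepsilon>0$, $e(X)\in[\varepsilon,1-\varepsilon]$ almost surely. The estimate $\hat e$ is computed from $\{(X_i,Z_i)\}_{i\le n}$ alone, and $\max_{i\le n}|\hat e(X_i)-e(X_i)|\pto0$.
\end{condition}

\begin{condition}\label{cond:q}
\textup{\textbf{(Quantile estimates)}}\\
Each of $\hat Q_\tau$ and $\hat Q_{1-\tau}$ is of one of two types.
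\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Linear: $\hat Q_t(x,z)=\hat\beta_t(z)^\top h(x)$, where $h$ is a fixed finite vector of features and $\hat\beta_t$ is any function of the data.
\item Cross-fitted: the indices are split, independently of the data, into a fixed number $K$ of folds. For each $i$, $\hat Q_t(X_i,z)$ is the value at $(X_i,z)$ of a function fitted to the observations outside the fold of $i$.
\end{enumerate}
\end{condition}

We call the quantile estimates \emph{consistent} if
\begin{equation}\label{eq:cons}
\E_n|\hat Q_t(X,Z)-Q_t(X,Z)|\pto0\qquad\text{for }t\in\{1-\tau,\tau\}.
\end{equation}
Both of DG's notions of consistency imply this one. In the linear case they assume that $Q_t=\beta_t^\top h$, that $\hat\beta_t\pto\beta_t$ and that $h$ has finite variance. The average in \eqref{eq:cons} is then at most $\max_z\|\hat\beta_t(z)-\beta_t(z)\|\,\E_n\|h(X)\|=o_P(1)$. In the cross-fitted case they assume that each fitted function is $L^2(P)$-consistent. Then \eqref{eq:cons} follows from Markov's inequality on each fold, conditionally on the other folds.

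\begin{theorem}\label{thm:main}
\textup{\textbf{(Sharpness and robustness)}}\\
Assume Conditions \ref{cond:ipw} and \ref{cond:q}. Take any of the estimands $\psi_\T,\psi_\Ctl,\psi_\ATT,\psi_\ATE$, with partially identified set $[\psi^-,\psi^+]$ and quantile balancing bounds $\hat\psi^-,\hat\psi^+$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Under \eqref{eq:cons}, $\hat\psi^-\pto\psi^-$ and $\hat\psi^+\pto\psi^+$.
\item With or without \eqref{eq:cons}, $\hat\psi^-\le\psi^-+o_P(1)$ and $\hat\psi^+\ge\psi^+-o_P(1)$.
\end{enumerate}
\end{theorem}

To see why (ii) holds, express the worst-case propensity scores in the coordinates \eqref{eq:xi}. They become independent mean-zero variables $\xi_i^*\in J$, which give the right objective value but do not exactly satisfy the balancing constraints. The following lemma says that the defect can be repaired in a few coordinates.

\begin{lemma}\label{lem:repair}
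\textup{\textbf{(Exact balance after few changes)}}\\
Fix $a_1,\dots,a_n\in\R^p$ and an integer $m\ge1$. Let $\xi_1^*,\dots,\xi_n^*$ be independent mean-zero variables with values in $J$. With probability at least
\[
1-2pm\exp\left(-\frac{2m^2}{(\Lambda+1)^2n}\right),
\]
there is a vector $\xi\in J^n$ that differs from $\xi^*$ in at most $pm$ coordinates and satisfies $\sum_i\xi_ia_i=0$.
\end{lemma}

The bound does not involve the vectors $a_i$, which is why the fitted quantiles need no regularity. The proof sets aside $m$ disjoint bases of maximum volume and lets each cancel a $1/m$ share of the imbalance. A maximum-volume basis represents the other vectors with coefficients in $[-1,1]$. This classical fact underlies Auerbach's lemma, and Awerbuch and Kleinberg \cite{ak} call a basis with this property a barycentric spanner. Peeling off spanning subsets repeatedly is also a known device, used for coresets in \cite{ahy} and for graph sparsification in \cite{kx}.

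Condition \ref{cond:q} cannot be relaxed to allow arbitrary leave-one-out estimates. Let $\Lambda>1$, let $Y$ be a fair random sign independent of $(X,Z)$, and take the $i$-th fitted quantile to be $\prod_{j\ne i}Y_j=Y_i\prod_jY_j$. Balancing these values is the same as balancing $Y$. So $\hat\psi_\T^+$ equals the ordinary IPW estimate, whose limit is $\mu_\T<\psi_\T^+$.

\section{Conclusion}

Quantile balancing is robust because a fixed number of linear constraints, chosen without seeing the worst-case weights they act on, can be met by changing $o(n)$ of those weights. This explanation does not refer to quantile regression, so it may be useful for other estimators that impose exact balance. A natural next question is whether it can be refined to justify bootstrap intervals with nonlinear quantile estimates, a case that DG's inference theorem does not cover.

\appendix
\section{Appendix: proofs}

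After some shared notation, we prove Theorem \ref{thm:id}, Lemma \ref{lem:repair} and Theorem \ref{thm:main}, in that order. Two symmetries are used throughout. Replacing $(Y,Q_t,\hat Q_t)$ by $(-Y,-Q_{1-t},-\hat Q_{1-t})$ exchanges upper and lower bounds, and swapping the treatment labels exchanges T and C. Both preserve all of our assumptions. We abbreviate $q=Q_\tau(X,1)$ and $\Delta=\Delta_\T^+$.

\subsection{The worst-case weights}

Define a function on $(0,1)$ by $\theta(v)=\Lambda^{-1}$ for $v\le\tau$ and $\theta(v)=\Lambda$ for $v>\tau$. It gives mass $1-\tau$ to $(0,\tau)$ and mass $\tau$ to $(\tau,1)$, so it is a probability density. Realize $P$ by drawing a uniform variable $V$ independent of $(X,Z)$, and set
\begin{equation}\label{eq:rank}
Y=Q_V(X,Z),\qquad \xi^*=\theta(V)-1.
\end{equation}
Then $\xi^*$ lies in $J$, has mean zero and is independent of $(X,Z)$.

Since $Q_v$ is monotone in $v$ and $\tau\ge\frac12$, we have $(1-\tau)|q|\le\int_0^1|Q_v(X,1)|\,dv$. The right side has mean $\E[|Y|Z/e(X)]<\infty$, and $\E[W\mid X]=1-e(X)$. So $q$ and $Wq$ are integrable, and $\E[W\xi^*q]=0$.

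When $Z=1$, $Y>q$ forces $\xi^*=\max J$ and $Y<q$ forces $\xi^*=\min J$. Thus $W\xi^*(Y-q)=W\rho(Y-q)$, and taking expectations gives
\begin{equation}\label{eq:delta}
\Delta=\E[W\xi^*Y]=\E\left[(1-e(X))\int_0^1Q_v(X,1)(\theta(v)-1)\,dv\right].
\end{equation}

\subsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
\emph{The bounds hold.} We argue as in DG. If $\xi$ takes values in $J$ and $\E[W\xi q]=0$, then
\[
\E[W\xi Y]=\E[W\xi(Y-q)]\le\E[W\rho(Y-q)]=\Delta.
\]
By \eqref{eq:delta}, equality is attained at $\xi^*$, and also at $\E[\xi^*\mid X,Y,Z]$ if one wants a function of the observables. In view of \eqref{eq:xi} and $\E[qZ/e(X)]=\E[q]$, this proves (ii) for $\psi_\T^+$. Under a compatible law, conditioning on $(X,U)$ gives $\E[qZ/e_0]=\E[q]$ and $\E[YZ/e_0]=\psi_\T$, so $\psi_\T\le\psi_\T^+$. The symmetries give the rest of (ii) and the other three bounds on $\psi_\T$ and $\psi_\Ctl$. Hence all four estimands lie in the stated intervals.

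\emph{The endpoints are attained.} The map $R(u)=\int_u^1\theta(v)\,dv$ sends $(0,\tau)$ affinely onto $(\tau,1)$, and $(\tau,1)$ affinely onto $(0,\tau)$. The uniform density and $\theta$ are both constant on these two intervals, and give them masses $(\tau,1-\tau)$ and $(1-\tau,\tau)$ respectively. So $R$ carries each of the two laws to the other.

Draw $(X,Z)$ as under $P$. Given $(X,Z)$, let $U$ be uniform if $Z=1$ and have density $\theta$ if $Z=0$. Then $R(U)$ is uniform if $Z=0$ and has density $\theta$ if $Z=1$. Put
\[
Y(1)=Q_U(X,1),\qquad Y(0)=Q_{1-R(U)}(X,0).
\]
In each arm, the observed outcome is the quantile function evaluated at a uniform variable, so $(X,Y,Z)\sim P$. The potential outcomes are functions of $(X,U)$, so they are independent of $Z$ given $(X,U)$. By Bayes' rule, the odds of $e_0$ are those of $e(X)$ divided by $\theta(U)\in\{\Lambda^{-1},\Lambda\}$. This law is therefore compatible, and by \eqref{eq:delta},
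\[
\E[Y(1)]=\E\int_0^1Q_v(X,1)\bigl\{e(X)+(1-e(X))\theta(v)\bigr\}\,dv=\mu_\T+\Delta_\T^+.
\]
The same computation applies with the arms swapped, $R(U)$ in place of $U$, and $-Q_{1-v}$ in place of $Q_v$. It gives $\E[-Y(0)]=-\mu_\Ctl+\Delta_\Ctl^-$. So this law attains $(\psi_\T^+,\psi_\Ctl^-)$. By the first symmetry, another compatible law attains $(\psi_\T^-,\psi_\Ctl^+)$.

\emph{Intermediate values are attained.} As in DG, choose between these two laws by a coin with bias $s$, and append the coin to $U$. The mixture is compatible, because both components have the same $P$ and hence the same $e$. As $s$ runs through $[0,1]$, each estimand moves affinely from one endpoint of its interval to the other.
\end{proof}

\subsection{Proof of Lemma \ref{lem:repair}}

We use Hoeffding's inequality \cite[Theorem 2]{hoeffding} in the following form. If $S$ is a sum of at most $n$ independent mean-zero variables, each confined to an interval of length $L>0$, then $\Pr(|S|>s)\le2\exp(-2s^2/(nL^2))$ for all $s>0$.

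\begin{proof}
If $\Lambda=1$ then $\xi^*=0$ is already balanced, so assume $\Lambda>1$.

Choose disjoint index sets $B_1,\dots,B_m$ in turn. At step $j$, consider the vectors whose indices have not yet been chosen. Among the bases of their span that can be formed from them, let $B_j$ index one whose parallelepiped has the largest volume. (If the span is $\{0\}$, then $B_j$ is empty.) The union $B$ of these sets is nonrandom and has at most $pm$ elements.

If $i\notin B$, then $a_i$ was available at every step, so for each $j$ we can write $a_i=\sum_{l\in B_j}c_{il}a_l$. Replacing $a_l$ by $a_i$ in this basis multiplies its volume by $|c_{il}|$, so $|c_{il}|\le1$ by maximality. Averaging the $m$ representations gives
\[
a_i=\frac1m\sum_{l\in B}c_{il}a_l\qquad(i\notin B).
\]
Consequently $\sum_i\xi_ia_i=0$ for the vector $\xi$ defined by
\[
\xi_i=\xi_i^*\quad(i\notin B),\qquad\qquad \xi_l=-\frac1m\sum_{i\notin B}c_{il}\xi_i^*\quad(l\in B).
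\]
It remains to check that $\xi_l\in J$ for all $l\in B$. With $\delta=1-\Lambda^{-1}$, the interval $J$ contains $[-\delta,\delta]$ and has length $(\Lambda+1)\delta$. Hoeffding's inequality gives
\[
\Pr(\xi_l\notin J)\le\Pr\Bigl(\Bigl|\sum_{i\notin B}c_{il}\xi_i^*\Bigr|>m\delta\Bigr)\le2\exp\left(-\frac{2m^2}{(\Lambda+1)^2n}\right).
\]
A union bound over $l\in B$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The claims concern only the law of the sample, so we may generate it by \eqref{eq:rank} from independent copies of $(X,Z,V)$. By Condition \ref{cond:ipw}, the weights $Z/\hat e(X)$, $\hat W$ and $\hat W_\Ctl$ differ from their bounded population versions by $o_P(1)$, uniformly over the sample. The law of large numbers then gives
\begin{equation}\label{eq:lln}
\E_n[\hat WA]\pto\E[WA]
\end{equation}
for any fixed integrable function $A$ of $(X,Z,V)$, and likewise for the other two weights. We work on the event that $0<\hat e(X_i)<1$ and $\hat W_i\le1/\varepsilon$ for all $i$, whose probability tends to one.

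\emph{Reduction.} Write $\hat q=\hat Q_\tau(X,1)$ and define
\begin{equation}\label{eq:lp}
\hat\Delta=\hat\Delta_\T^+=\max\bigl\{\E_n[\hat W\xi Y]\ :\ \xi\in J^n,\ \ \E_n[\hat W\xi]=\E_n[\hat W\xi\hat q]=0\bigr\}.
\end{equation}
Define $\hat\Delta_\T^-$ and $\hat\Delta_\Ctl^\pm$ through the two symmetries. Substituting $Z/\bar e=Z/\hat e(X)+\hat W\xi$ in \eqref{eq:qb} and $\bar w=\hat W_\Ctl(1+\xi)$ in \eqref{eq:att} yields
\[
\hat\psi_\T^\pm=\frac{\E_n[YZ/\hat e(X)]\pm\hat\Delta_\T^\pm}{\E_n[Z/\hat e(X)]},\qquad
\hat\psi_\ATT^\pm=\frac{\E_n[YZ]}{\E_n[Z]}-\frac{\E_n[\hat W_\Ctl Y]\mp\hat\Delta_\Ctl^\mp}{\E_n[\hat W_\Ctl]}.
\]
By \eqref{eq:lln}, the sample averages here converge to their population versions. We have $\E[Z/e(X)]=1$, $\E[W_\Ctl]=P(Z=1)$ and $\E[YZ]-\E[W_\Ctl Y]=\E[Y]-\mu_\Ctl$. So the population versions of these formulas are the endpoints in Theorem \ref{thm:id}. The same follows for $\psi_\Ctl$ by symmetry and for $\psi_\ATE$ by subtraction. It therefore suffices to prove that $\hat\Delta\le\Delta+o_P(1)$ under \eqref{eq:cons}, and that $\hat\Delta\ge\Delta-o_P(1)$ always.

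\emph{Upper bound.} Every $\xi$ that is feasible in \eqref{eq:lp} satisfies
\[
\E_n[\hat W\xi Y]=\E_n[\hat W\xi(Y-q)]+\E_n[\hat W\xi(q-\hat q)]
\le\E_n[\hat W\rho(Y-q)]+\frac\Lambda\varepsilon\,\E_n[Z|\hat q-q|].
\]
The right side does not depend on $\xi$, and it tends to $\Delta$ in probability by \eqref{eq:lln} and \eqref{eq:cons}.

\emph{Lower bound.} In the cross-fitted case, let $a_i=\hat W_i\,(1,\hat q_i)$. In the linear case, let $a_i=\hat W_i\,(1,h(X_i))$ and regard the whole sample as one fold, so that $K=1$. In both cases the $a_i$ have a fixed dimension $p$, and a vector $\xi\in J^n$ is feasible in \eqref{eq:lp} as soon as $\sum_{i\in F}\xi_ia_i=0$ for every fold $F$.

Fix a fold $F$. Condition on all the pairs $(X_i,Z_i)$, on the $V_i$ with $i\notin F$, and on any auxiliary randomness used in splitting or fitting. By Conditions \ref{cond:ipw} and \ref{cond:q}, this fixes $(a_i)_{i\in F}$, while $(\xi_i^*)_{i\in F}$ remain independent with mean zero. So Lemma \ref{lem:repair} applies on $F$.\footnote{No measurable choice of bases is needed. Because $J$ is compact, the pairs $(a,\xi^*)$ for which the vector in the lemma exists form a closed set, and we use only its existence.} Take $m=\lceil n^{2/3}\rceil$ and a union bound over the folds. Outside an event of probability at most $2Kpm\exp(-2n^{1/3}/(\Lambda+1)^2)\to0$, some feasible $\xi$ agrees with $\xi^*$ off a set $D$ of at most $Kpm$ indices. Hence
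\[
\hat\Delta\ \ge\ \E_n[\hat W\xi Y]\ \ge\ \E_n[\hat W\xi^*Y]-\frac{\Lambda}{\varepsilon}\cdot\frac1n\sum_{i\in D}|Y_i|.
\]
The first term on the right tends to $\Delta$ in probability by \eqref{eq:lln} and \eqref{eq:delta}. For the second,
\[
\frac1n\sum_{i\in D}|Y_i|\le\frac{Kpm}{n}\,n^{1/4}+\E_n\bigl[|Y|\,\mathbb I\{|Y|>n^{1/4}\}\bigr].
\]
The mean of the right side tends to zero, because $m\,n^{-3/4}\to0$ and $\E|Y|<\infty$. By Markov's inequality it is $o_P(1)$, and so $\hat\Delta\ge\Delta-o_P(1)$.
\end{proof}

\end{document}
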